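\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\vb{{\bm b}}
\def\vc{{\bm c}}
\def\vm{{\bm m}}
\def\vw{{\bm w}}
\def\vx{{\bm x}}
\def\vy{{\bm y}}
\def\vz{{\bm z}}
\def\vzero{{\bm 0}}
\newcommand{\R}{\mathbb R}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tkmeans}{T_{k\textup{-means}}}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Greedy Approximation Algorithm for\\ Orthogonal Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal non-negative matrix factorization (ONMF) asks to approximate a non-negative $m\times n$ matrix $M$ by a product $AW$ of inner dimension $k$, where both factors are non-negative, $A$ has orthogonal columns and $W$ has orthogonal rows. Charikar and Hu proved that an $r$-approximation for weighted $k$-means yields an approximation for ONMF with ratio about $121.4r+119.4$, using $O(mn+mk^2)$ additional time. We give a simpler proof of this result, with the same running time and ratio $108r+112$. Their weight reduction and grouping procedures are replaced by one greedy rule: repeatedly remove the heaviest cone of columns. A single comparison of weights analyzes the rule. The same argument gives a deterministic $52$-approximation for every $k$ that does not use $k$-means at all.
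\end{abstract}

\section{Introduction}
A factorization $M\approx AW$, with $A$ of size $m\times k$ and $W$ of size $k\times n$, describes the $n$ columns of a data matrix through $k$ basic patterns. For non-negative data, the description is easiest to read when the factors are non-negative and the patterns do not overlap. Orthogonal non-negative matrix factorization (ONMF) enforces both properties.

We study the \emph{double-factor orthogonality} setting. A pair $(A,W)$ is \emph{feasible} if both matrices are non-negative, the columns of $A$ are pairwise orthogonal, and the rows of $W$ are pairwise orthogonal. These vectors may have any length, including zero. Given $M\in\R_{\geq0}^{m\times n}$ and $k$, let $\opt$ be the least value of $\|M-AW\|_F^2$ over feasible pairs of inner dimension $k$. A feasible pair is \emph{$\rho$-approximate} if its error is at most $\rho\cdot\opt$.

The main theorem of \citet[Theorem~8]{CH} is that this problem has a constant-factor approximation. From any $r$-approximation algorithm for weighted $k$-means with running time $\tkmeans$, they obtain
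\begin{equation}\label{eq:CH}
\text{ratio}\quad 2r+\frac{8r+8}{\sin^2(\pi/12)}\qquad\text{in time}\quad O(\tkmeans+mn+mk^2).
\end{equation}
We know of no other proof of this guarantee.

\paragraph{Our Results}
We obtain ratio $108r+112$ from the same subroutine, within the same time bound and with no added randomness (Theorem~\ref{thm:main}). The ratio in \eqref{eq:CH} exceeds $121r+119$, so this proves \eqref{eq:CH} for every $r$. The simplification comes from changing the algorithm; we do not reanalyze the original one. The proof is self-contained. A short addition to it removes the subroutine and gives ratio $52$ in time $O(mn^2)$ (Theorem~\ref{thm:direct}). For comparison, the ratio in \eqref{eq:CH} is above $240$ even if $k$-means is solved exactly.

\paragraph{Sparse Structure of Solution}
Two non-negative vectors are orthogonal exactly when their supports are disjoint. Hence a non-negative pair $(A,W)$ is feasible if and only if every row of $A$ and every column of $W$ has at most one non-zero entry. Once $W$ is fixed, the rows of $A$ can be optimized independently. The real task is to choose the supports of the rows of $W$, that is, to divide the columns of $M$ into groups.

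\paragraph{Comparison with the Original Proof}
\citet{CH} form the groups by making closeness of the $k$-means centroids a transitive relation. To do so they cancel weight between centroids whose angle lies in $[\pi/6,\pi/3]$. They then need one argument for the surviving weight and another for the cancelled weight, together with a center-of-mass decomposition and norm bounds on the centroids and the output. In our proof weights never change, closeness need not be transitive, and centroids need not be centers of mass. What replaces these steps is one observation: the first greedy group to touch a tight cluster is at least as heavy as that cluster.

\paragraph{Open Questions}
When $k\geq\min\{m,n\}$, a separate result of \citet[Theorem~9]{CH} gives a ratio below $15$. Our argument does not reach that constant. Can it be achieved for all $k$?

\paragraph{Related Work}
ONMF goes back to \citet{Ding}. For the version with one orthogonal factor, \citet{Pompili} showed an equivalence with a weighted variant of spherical $k$-means, and \citet{Asteris} gave an additive approximation scheme for constant $k$.

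We keep three ideas of \citet{CH}: the reduction to weighted $k$-means in Section~\ref{sec:single}, the optimization of $A$ one row at a time, and the comparison of $A$ with a matrix whose columns are optimal directions or zero. Everything we need about them is proved below.

The greedy rule is also not new. \citet{CKMN} select heaviest balls to solve $k$-center with outliers. \citet{BBG} repeatedly remove a largest neighborhood to cluster approximation-stable instances, and charge their mistakes to the points far from the optimal centers. Our weight comparison is a form of that charging argument. Algorithm~2 of \citet{Gao}, designed for community detection, is essentially the unweighted Euclidean version of our Step~2. Our contribution is to show that this rule suffices for worst-case ONMF, where the orthogonality constraint itself supplies the separation between the optimal centers.

\section{Weighted \texorpdfstring{$k$}{k}-Means}
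An instance of weighted $k$-means consists of points $\vx_i\in\R^m$ with weights $\ell_i\geq0$. A solution consists of centroids $\vc_1,\dots,\vc_k\in\R^m$ and a label $\phi(i)\in\{1,\dots,k\}$ for each point. Its cost is
\[
\sum_i\ell_i\|\vx_i-\vc_{\phi(i)}\|_2^2 .
\]
We assume a subroutine that runs in time $\tkmeans$ and returns a solution costing at most $r$ times the minimum. Our points are non-negative, so we replace any negative centroid coordinates by zero, which cannot raise the cost. Running times count arithmetic operations on real numbers.

\section{Single-factor Orthogonality}\label{sec:single}
We first ignore the orthogonality of $A$ and approximate $M$ by a matrix whose columns point in at most $k$ directions.

The following notation is used throughout the analysis. For $\vx\neq\vzero$, write $\bar\vx=\vx/\|\vx\|_2$. Fix an optimal feasible pair $(A^*,W^*)$, and let $Z$ be the set of normalized non-zero columns of $A^*$. (If $A^*=0$, let $Z$ consist of any one non-negative unit vector.) Thus $Z$ is a set of at most $k$ non-negative orthonormal vectors. For a non-zero vector $\vx\in\R^m_{\geq0}$, put
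\[
\alpha(\vx)=\min_{\vz\in Z}\angle(\vx,\vz)\in[0^\circ,90^\circ].
\]
Let $d(X)$ be the Frobenius distance from an $m\times n$ matrix $X$ to the set of matrices in which every column is a multiple of some member of $Z$. For non-negative $X$ with columns $\vx_i$, projecting each column onto its nearest line gives
\begin{equation}\label{eq:d}
d(X)^2=\sum_i\|\vx_i\|_2^2\sin^2\alpha(\vx_i).
\end{equation}
Here and below, zero columns are omitted from such sums. The set just described contains $A^*W^*$, so $d(M)^2\leq\opt$.

\begin{fact}\label{fact:nearest}
Let $\vx\in\R^m_{\geq0}$ be non-zero. If $\vz\in Z$ and $\angle(\vx,\vz)=\alpha(\vx)$, then $\|\bar\vx-\vz\|_2^2\leq2\sin^2\alpha(\vx)$.
\end{fact}
\begin{proof}
We have $\|\bar\vx-\vz\|_2^2=2-2\cos\alpha(\vx)\leq2-2\cos^2\alpha(\vx)$.
\end{proof}

For each non-zero column $\vm_i$ of $M$, give the subroutine the point $\bar\vm_i$ with weight $\|\vm_i\|_2^2$. From its answer, form the non-negative matrix $B$ with columns
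\begin{equation}\label{eq:B}
\vb_i=\|\vm_i\|_2\,\vc_{\phi(i)}\qquad(\vb_i=\vzero\text{ if }\vm_i=\vzero).
\end{equation}
Then $\|M-B\|_F^2$ is exactly the $k$-means cost of the answer. By Fact~\ref{fact:nearest} and \eqref{eq:d}, using $Z$ as the set of centroids would cost at most $2d(M)^2$. Therefore
\begin{equation}\label{eq:single}
\|M-B\|_F^2\leq2r\cdot\opt.
\end{equation}

\section{Double-factor Orthogonality}
We now turn $B$ into a feasible solution.

\paragraph{A Useful Inequality}
Angles between vectors obey the triangle inequality. As a consequence, any member of $Z$ within $60^\circ$ of a vector serves it almost as well as the nearest member does.

\begin{fact}\label{fact:sixty}
Let $\vx\in\R^m_{\geq0}$ be non-zero. If $\vz\in Z$ and $\angle(\vx,\vz)\leq60^\circ$, then $\|\bar\vx-\vz\|_2^2\leq4\sin^2\alpha(\vx)$.
\end{fact}
\begin{proof}
If $\angle(\vx,\vz)=\alpha(\vx)$, use Fact~\ref{fact:nearest}. Otherwise a nearest member of $Z$ is orthogonal to $\vz$, so $\alpha(\vx)\geq90^\circ-60^\circ=30^\circ$. Then $\|\bar\vx-\vz\|_2^2\leq2-2\cos60^\circ=1\leq4\sin^2\alpha(\vx)$.
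\end{proof}

\subsection{Intuition}
Weight each column by its squared length, which is the price of approximating it by zero. A column far from every optimal direction already pays a constant fraction of its weight in \eqref{eq:d}. We can therefore afford to give up on as much weight as these far columns carry. It does not matter \emph{which} columns we give up on, provided that each of the others is served by an optimal direction within $60^\circ$. So there is no need to recover the tight cluster around an optimal direction. Any nearby group of at least the same weight will do, and a greedy choice provides one.

\subsection{Algorithm}\label{sec:algorithm}
There are three steps. The last two make sense for any non-negative matrix $B$.

\subsubsection*{Step 1: Weighted \texorpdfstring{$k$}{k}-Means}
Compute the matrix $B$ in \eqref{eq:B}.

\subsubsection*{Step 2: Greedy Grouping}
The \emph{weight} of a set $S$ of column indices is $q(S)=\sum_{i\in S}\|\vb_i\|_2^2$. Start with $R=\{i:\vb_i\neq\vzero\}$. While $R$ is non-empty, choose a heaviest set among the cones
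\[
N(p)=\{i\in R:\angle(\vb_i,\vb_p)\leq24^\circ\},\qquad p\in R,
\]
declare it a \emph{group}, and delete it from $R$. Call the groups $C_1,\dots,C_g$, in the order chosen.

\subsubsection*{Step 3: Fit the Rows}
Let $W$ be the $g\times n$ matrix with $W_{ti}=\|\vb_i\|_2$ for $i\in C_t$ and $W_{ti}=0$ otherwise. Its rows $\vw_1,\dots,\vw_g$ have disjoint supports. Let $A$ minimize $\|B-AW\|_F$ among non-negative $m\times g$ matrices with orthogonal columns, and output $(A,W)$.

This minimization is explicit. The constraint says that each row of $AW$ is a non-negative multiple of a single $\vw_t$, chosen independently for each row. So if $\vy$ is row $h$ of $B$, we pick $t$ maximizing $\langle\vy,\vw_t\rangle/\|\vw_t\|_2$, set $A_{ht}=\langle\vy,\vw_t\rangle/\|\vw_t\|_2^2\geq0$, and set the rest of row $h$ to zero. If $g<k$, we pad $A$ with zero columns and $W$ with zero rows.

\subsection{Analysis}
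Theorem~\ref{thm:main} is the main result and implies \eqref{eq:CH}. Theorem~\ref{thm:direct} shows that $k$-means is needed only for the running time.

\begin{theorem}\label{thm:main}
In the double-factor orthogonality setting, the algorithm of Section~\ref{sec:algorithm} returns a $(108r+112)$-approximate solution. It runs in time $O(\tkmeans+mn+mk^2)$.
\end{theorem}

\begin{theorem}\label{thm:direct}
Skip Step~1, take $B=M$, and stop Step~2 as soon as $k$ groups have been chosen or $R$ is empty. The resulting algorithm returns a $52$-approximate solution in time $O(mn^2)$.
\end{theorem}

Both theorems rest on the next lemma. Appendix~\ref{sec:proof-greedy} proves the lemma, and Appendix~\ref{sec:proof-direct} extends its proof to Theorem~\ref{thm:direct}.

\begin{lemma}\label{lm:greedy}
For every $B\in\R_{\geq0}^{m\times n}$, the output of Steps~2 and~3 satisfies $\|B-AW\|_F^2\leq28\,d(B)^2$.
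\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Non-zero columns of $B$ with the same label $\phi(i)$ are parallel, so they leave $R$ together. Hence $g\leq k$ and the output is feasible.

Step~1 takes time $O(\tkmeans+mn+mk)$. In Step~2, treat the non-zero columns sharing a label as one item carrying their total weight. There are at most $k$ items, and comparing all their angles with $24^\circ$ takes time $O(mk^2)$. Maintain the weight of each item's cone. Selecting a heaviest cone takes time $O(k)$, and so does the update after deleting one item, for a total of $O(k^2)$. Step~3 takes time $O(n)$ per row, because the $\vw_t$ have disjoint supports. These add up to the stated running time.

Since $d$ is the distance to a fixed set, $d(B)\leq\|M-B\|_F+d(M)$. By Lemma~\ref{lm:greedy} and \eqref{eq:single},
\begin{align*}
\|M-AW\|_F&\leq\|M-B\|_F+\sqrt{28}\,d(B)\\
&\leq(1+\sqrt{28})\,\|M-B\|_F+\sqrt{28}\,d(M)\\
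&\leq\bigl(9\sqrt r+\sqrt{28}\bigr)\sqrt{\opt},
\end{align*}
where we used $\sqrt2\,(1+\sqrt{28})<9$. Squaring and applying $(x+y)^2\leq\frac43x^2+4y^2$ gives $\|M-AW\|_F^2\leq(108r+112)\,\opt$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lm:greedy}}\label{sec:proof-greedy}
\begin{proof}
The \emph{core} of $\vz\in Z$ is $G_\vz=\{i:\vb_i\neq\vzero,\ \angle(\vb_i,\vz)\leq12^\circ\}$. The cores are disjoint. Let $F$ index the non-zero columns that lie in no core. Since $\sin^2 12^\circ>0.043>1/24$, equation \eqref{eq:d} gives $q(F)\leq24\,d(B)^2$.

For each non-empty core $G_\vz$, let $C(\vz)$ be the first group that meets it. This group has three properties.
\begin{enumerate}
\item \emph{It is heavy: $q(C(\vz))\geq q(G_\vz)$.} When it was chosen, all of $G_\vz$ was still in $R$, and for any $p\in G_\vz$ the competing cone $N(p)$ contained $G_\vz$.
\item \emph{Its columns are within $60^\circ$ of $\vz$.} Go from $\vz$ to a core member in the group, then to the center of the cone, then to the given column. The angles add up to at most $12^\circ+24^\circ+24^\circ=60^\circ$.
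\item \emph{It meets no other core.} Columns of other cores are at least $90^\circ-12^\circ>60^\circ$ away from $\vz$. In particular, different $\vz$ have different groups $C(\vz)$.
\end{enumerate}
Call the groups $C(\vz)$ \emph{matched}, and let $U$ be the union of the unmatched groups. Sums over $\vz$ will range over the non-empty cores. Properties 1 and 3 give
\begin{equation}\label{eq:unmatched}
q(U)=\|B\|_F^2-\sum_\vz q(C(\vz))\leq\|B\|_F^2-\sum_\vz q(G_\vz)=q(F)\leq24\,d(B)^2.
\end{equation}

Define $A'$ by taking its $t$-th column to be $\vz$ if $C_t=C(\vz)$, and $\vzero$ if $C_t$ is unmatched. Each $\vz$ appears at most once, so $A'$ is a candidate in Step~3. Column $i$ of $A'W$ is $\|\vb_i\|_2\,\vz$ if $i\in C(\vz)$, and is zero if $i$ lies in no matched group. Hence
\[
\|B-AW\|_F^2\leq\|B-A'W\|_F^2=\sum_\vz\sum_{i\in C(\vz)}\|\vb_i\|_2^2\,\|\bar\vb_i-\vz\|_2^2+q(U).
\]
The double sum is at most $4\,d(B)^2$ by property 2, Fact~\ref{fact:sixty} and \eqref{eq:d}. Adding \eqref{eq:unmatched} finishes the proof.
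\end{proof}

\section{Proof of Theorem~\ref{thm:direct}}\label{sec:proof-direct}
\begin{proof}
A feasible $W$ has at most $n$ non-zero rows, so we may assume $k\leq n$. The output is feasible because at most $k$ groups are used. The implementation in the proof of Theorem~\ref{thm:main}, with each non-zero column as its own item, takes time $O(mn^2)$.

For the analysis, let Step~2 run to completion on $B=M$, and define the matched groups, $U$ and $A'$ as in Appendix~\ref{sec:proof-greedy}. Call $C_t$ \emph{early} if $t\leq k$ and \emph{late} otherwise. At most $|Z|\leq k$ groups are matched, so there are no more late matched groups than early unmatched groups. Also $q(C_1)\geq q(C_2)\geq\cdots$, because cones only shrink or disappear as $R$ shrinks. The late matched groups therefore have total weight at most $q(U)$.

The algorithm uses only the early groups, and the corresponding columns of $A'$ form a candidate in its Step~3. Compared with Appendix~\ref{sec:proof-greedy}, the only change is that the columns in late matched groups are now approximated by zero. This adds at most $q(U)$ to the error. By \eqref{eq:unmatched},
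\[
\|M-AW\|_F^2\leq4\,d(M)^2+2\,q(U)\leq52\,d(M)^2\leq52\,\opt.\qedhere
\]
\end{proof}

\end{document}
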